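\documentclass{amsart}
\usepackage{amssymb}
\usepackage{hyperref}
\usepackage[margin=2.5cm]{geometry}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\swapnumbers
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cX}{{\mathcal X}}
\newcommand{\ve}{\varepsilon}
\newcommand{\bbE}{{\mathbb E}}
\newcommand{\bbP}{{\mathbb P}}
\newcommand{\bbR}{{\mathbb R}}
\newcommand{\bbI}{{\mathbb I}}

\begin{document}
\title[Optimal exponents in the ASIP]{Optimal exponents in the almost sure invariance principle for slowly $\rho$-mixing sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

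\begin{abstract}
Blocks of prescribed variance were used in \cite{H1} to obtain functional CLTs for slowly $\rho$-mixing arrays. We determine how closely the partial sums of a slowly $\rho$-mixing sequence can be approximated almost surely by a Brownian motion. Let $\sigma_n^2\to\infty$ be the variance of the $n$-th partial sum. Assuming maximal moment inequalities of all orders, but neither stationarity nor a growth rate for $\sigma_n$, we obtain the error $\sigma_n^{1/(1+2\beta)+\epsilon}$ when $\rho(k)=O(k^{-\beta})$, and the error $\sigma_n(\ln\sigma_n)^{1/2-r+\epsilon}$ when $\rho(k)=O((\ln k)^{-r})$ with $r>1/2$. Stationary $\pm1$-valued examples show that both exponents are optimal. For stationary sequences in $L^p$, $p>2$, with $\sigma_n\to\infty$, no maximal inequality has to be assumed, and polynomial mixing gives the error $n^{\max\{1/p,\,1/(2+4\beta)\}+\epsilon}$. For this class the Koml\'os--Major--Tusn\'ady exponent $1/p$ is therefore guaranteed, up to $\epsilon$, exactly when $\beta\geq(p-2)/4$. The main tool is a new dyadic coupling for martingales.
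\end{abstract}
\maketitle

\section{Introduction}\label{Intro}

Let $(\xi_j)_{j\geq1}$ be centered, square integrable real random variables. Write $S_n=\xi_1+\dots+\xi_n$ and $V_n=\sigma_n^2=\var(S_n)$. The coefficient $\rho(k)$ is the supremum, over $n$, of the maximal correlation between $\sigma(\xi_j:j\leq n)$ and $\sigma(\xi_j:j\geq n+k)$. We say that the almost sure invariance principle (ASIP) holds \emph{with error $x_n$} if an extension of the probability space carries a standard Brownian motion $W$ such that
$$S_n-W(V_n)=O(x_n)\quad\text{almost surely.}$$

The role of the mixing rate in convergence in distribution is well understood. Ibragimov \cite{Ib} proved that a stationary sequence with $\rho(k)\to0$ and $V_n\to\infty$ has $V_n/n$ slowly varying, and that it satisfies the CLT if it has a moment of order $p>2$ or if $\sum_j\rho(2^j)<\infty$. Under the latter rate, Merlev\`ede, Peligrad and Utev \cite{MPU} proved the functional CLT for Lindeberg arrays whose individual variances add up to $O(V_n)$. Hafouta \cite{H1} replaced this restriction by a maximal moment assumption and a slightly faster mixing rate, by grouping the summands into blocks of prescribed variance.

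Much less is known about the error in the ASIP. For i.i.d.\ variables in $L^p$, $p>2$, the optimal error is $o(n^{1/p})$ \cite{KMT,Ma}. Optimal errors are also available for functions of i.i.d.\ sequences \cite{BLW,Sharp} and for geometrically ergodic Markov chains \cite{MR2}, where the proofs use the underlying independence. For stationary $\rho$-mixing sequences in $L^p$ with $\rho(k)=O((\ln k)^{-r})$, $r>1/2$, Shao \cite{Shao} obtained the error $\sigma_n(\ln n)^{-\theta}$ for $\theta<r/2-1/4$. Faster mixing can be treated by projective criteria, as in \cite{DDM}, but the Skorokhod embedding used there does not go below $n^{1/4}$. Without stationarity or variance growth, Hafouta \cite{H2} obtained the error $V_n^{1/4+\epsilon}$ for bounded, exponentially $\alpha$-mixing sequences with some $\phi$-mixing coefficient below $1/2$.

In this paper we find the optimal exponents for polynomial and logarithmic $\rho$-mixing rates. In the stationary case our results read as follows.

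\begin{theorem}\label{Stat}
Let $(\xi_j)$ be strictly stationary and centered, with $\xi_1\in L^p$ for some $p>2$ and $V_n\to\infty$.

(i) If $\rho(k)=O(k^{-\beta})$ with $\beta>0$, then the ASIP holds with error $n^\alpha$ for every
$$\alpha>\max\Big\{\frac1p,\frac1{2+4\beta}\Big\}.$$

(ii) If $\rho(k)=O((\ln k)^{-r})$ with $r>\frac12$, then the ASIP holds with error $\sigma_n(\ln n)^{-\theta}$ for every $\theta<r-\frac12$.
\end{theorem}

The exponent $1/p$ cannot be lowered even for i.i.d.\ variables. The next theorem shows that the other two exponents cannot be improved, even for bounded variables and with a free choice of the deterministic time change.

\begin{theorem}\label{Opt}
Consider either of the following cases:

(i) $\bar\rho(k)=k^{-\beta}$ and $x_n=n^\alpha$, where $\beta>0$ and $0<\alpha<\frac1{2+4\beta}$;

(ii) $\bar\rho(k)=(\ln(k+2))^{-r}$ and $x_n=\sqrt n\,(\ln (n+2))^{-\theta}$, where $r>\frac12$ and $\theta>r-\frac12$.

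\noindent There is a strictly stationary centered $\pm1$-valued sequence, with $\rho(k)\leq\bar\rho(k)$ for all $k\geq1$ and $V_n/n\to\sigma^2>0$, for which no coupling with a Brownian motion $W$ and no deterministic times $t_n\geq0$ satisfy $S_n-W(t_n)=O(x_n)$ almost surely.
\end{theorem}

Thus $\beta=(p-2)/4$ is the threshold for the exponent of the independent case, and in the logarithmic range the true exponent is twice the one in \cite{Shao}. We do not treat the endpoint values of $\alpha$ and $\theta$.

Theorem \ref{Stat} is a special case of Theorem \ref{App}, which requires no stationarity. Under maximal moment assumptions of the type used in \cite{H1}, that theorem allows $V_n$ to diverge arbitrarily slowly. For bounded, exponentially $\phi$-mixing sequences with $V_n\to\infty$ we obtain an error which is a power of $\ln V_n$ (Corollary \ref{Exp}).

\subsection{Outline of the proof: a dyadic coupling with noisy endpoints}
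Cut the sum into about $V_n/a$ blocks of variance $a$, and suppose that their lengths are at least of order $a$. Ignoring the path inside the blocks costs about $\sqrt a$. Replacing the block sums by martingale differences costs about $\rho(a)\sqrt{V_n}$. For $\rho(a)=a^{-\beta}$ the two costs agree when $a=V_n^{1/(1+2\beta)}$, which gives our exponent. A Skorokhod embedding would add the much larger error $(aV_n)^{1/4}$. We must therefore couple the martingale with a Brownian motion at essentially the cost of a single block.

The dyadic scheme of \cite{KMT} does this for independent variables, by coupling the value at the midpoint of each dyadic interval given the values at its endpoints. Mixing conditions give no direct control of laws conditioned on an exact future value. We therefore reveal the value at the right endpoint only through Gaussian noise, whose variance is a small multiple of the length of the interval, and we visit the intervals from left to right. The noise allows us to compare conditional laws with Gaussian ones by Lindeberg's method. A point is observed more and more precisely as it is approached, and this keeps the errors from accumulating.

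For Theorem \ref{Opt} we hide rare stretches of drift in a sequence of random signs. They change the largest increment over windows of length $a$ once there are somewhat more than $\rho(a)^{-2}$ windows.

\section{Preliminaries and main results}
For a finite interval $I$ of positive integers put $S(I)=\sum_{j\in I}\xi_j$, $V(I)=\var(S(I))$ and $S^*(I)=\max_J|S(J)|$, where $J$ runs over the initial segments of $I$. We set $\rho(x)=\rho([x])$ for real $x\geq1$. The letters $C$ and $c$ denote positive constants which may change from line to line. Our standing assumptions on the sequence are
\begin{equation}\label{Stand}
\bbE[\xi_j]=0,\qquad\sup_j\|\xi_j\|_{2}\leq1,\qquad V_n\to\infty,\qquad\rho(k)\to0.
\end{equation}

\subsection{Regular blocks: the general result}
The following is a variant of the blocks in \cite{H1}.

\begin{definition}[Regular blocks]
Let $(N_m)_{m\geq m_0}$ be powers of two such that $N_m$ and $a_m=2^m/N_m$ are both nondecreasing and tend to infinity. Cut the positive integers into consecutive intervals $I_{m,i}$, $m\geq m_0$, $1\leq i\leq N_m$, in lexicographic order, ending $I_{m,i}$ at the first index for which $V(I_{m,i})\geq a_m$. The blocks with a given $m$ form the \emph{$m$-th generation}, and their union is denoted by $(n_m,n_{m+1}]$. Set
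$$\varrho_m=\rho\big(\min_i|I_{m,i}|\big),\qquad \cX_{m,i}=S^*(I_{m,i})/\sqrt{a_m}.$$
\end{definition}

Every initial segment $J$ of $I_{m,i}$ satisfies $\|S(J)\|_2\leq\sqrt{a_m}+1$. Our general result says that square summability of the mixing coefficients over the blocks, together with a Lindeberg condition of maximal type, gives an error close to the size of one block.

\begin{theorem}\label{Gen}
Assume \eqref{Stand}. Let $(K_m)$ be nondecreasing, with $K_m\geq\max\{1+\log_2N_m,\,2\ln m\}$ for large $m$, and put $\Lambda_m=\sum_i\bbE[\cX_{m,i}^2\bbI(\cX_{m,i}>K_m/8)]$. Suppose that
\begin{equation}\label{Series}
\sum_mN_m\varrho_m^2<\infty\qquad\text{and}\qquad\sum_m\Lambda_m<\infty.
\end{equation}
Then $V_n\asymp2^m$ for $n_m\leq n\leq n_{m+1}$ and large $m$, and there is a coupling with a standard Brownian motion such that
$$\max_{n_m<n\leq n_{m+1}}|S_n-W(V_n)|=O\Big(K_m^{18}\sum_{l\leq m}\sqrt{a_l}\Big)\quad\text{almost surely.}$$
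\end{theorem}

\subsection{Main applications}
\begin{theorem}\label{App}
Assume \eqref{Stand} and one of the following conditions.

(a) For every $p>2$ there is $C_p$ such that, for all intervals $I$,
\begin{equation}\label{MaxMom}
\|S^*(I)\|_p\leq C_p\big(1+\max\{\|S(J)\|_2: J\text{ an initial segment of }I\}\big).
\end{equation}
In this case put $\gamma_0=0$.

(b) For some $p>2$ and $\delta>1/p$ we have $\sup_j\|\xi_j\|_p<\infty$ and $\sigma_n\geq cn^\delta$ for large $n$. In this case put $\gamma_0=1/(\delta p)$.

\noindent Then:

(i) if $\rho(k)=O(k^{-\beta})$ with $\beta>0$, the ASIP holds with error $\sigma_n^\gamma$ for every $\gamma>\max\{\gamma_0,\frac1{1+2\beta}\}$;

(ii) if $\rho(k)=O((\ln k)^{-r})$ with $r>\frac12$, the ASIP holds with error $\sigma_n(\ln\sigma_n)^{-\theta}$ for every $\theta<r-\frac12$.
\end{theorem}

Let $\phi(k)$ be the supremum of $|\bbP(B|A)-\bbP(B)|$ over all $n$, all $A\in\sigma(\xi_j:j\leq n)$ of positive probability and all $B\in\sigma(\xi_j:j\geq n+k)$. As in \cite{H1}, condition (a) can be verified using \cite[Theorem 6.17]{Book}: if the $\xi_j$ are uniformly bounded and $\phi(k_0)<\frac12$ for some $k_0$, then \eqref{MaxMom} holds with $C_p\leq Cp$.

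\begin{corollary}\label{Exp}
Let $(\xi_j)$ be centered and uniformly bounded, with $V_n\to\infty$ and $\rho(k)=O(e^{-ck})$. Suppose that $\phi(k_0)<\frac12$ for some $k_0$, or that the sequence is strictly stationary. Then the ASIP holds with error $(\ln V_n)^{20}$.
\end{corollary}

Since $\rho\leq2\sqrt\phi$, this includes all bounded exponentially $\phi$-mixing sequences with diverging variance. We have not tried to optimize the powers $18$ and $20$.

\subsection{A coupling theorem for martingales}
\begin{theorem}\label{Mart}
There is an absolute constant $K_0$ with the following property. Let $N$ be a power of two and $K\geq\max\{K_0,1+\log_2N\}$. Let $(M_i,\cF_i)_{0\leq i\leq N}$ be a martingale with $M_0=0$ whose differences satisfy $|D_i|\leq K$. Let $(\tau_i)_{0\leq i\leq N}$ be adapted with $|\tau_i|\leq K^2$, let $v_1,\dots,v_N\in[\frac12,2]$ be numbers, and put
$$U_i=v_1+\dots+v_i,\qquad \ve_i=\big\|\bbE[D_i^2+\tau_i-\tau_{i-1}|\cF_{i-1}]-v_i\big\|_2.$$
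Then from $\cF_N$ and independent auxiliary randomness one can construct a standard Brownian motion $W$, independent of $\cF_0$, such that
$$\bbP\Big(\max_{i\leq N}|M_i-W(U_i)|>K^{18}\Big)\leq e^{-K}+K^{-4}\sum_{i=1}^N\ve_i^2.$$
\end{theorem}

\section{Regular blocks}

\subsection{Variance and moment estimates}
The two lemmas in this subsection adapt the classical bisection arguments of \cite{Ib}. They do not use $V_n\to\infty$, and their constants depend on the sequence only through an upper bound for $\rho(\cdot)$.

\begin{lemma}\label{Var}
Let $\epsilon>0$. For adjacent intervals $I$ and $J$,
\begin{equation}\label{Add}
|V(I\cup J)-V(I)-V(J)|\leq\epsilon\big(V(I)+V(J)\big)+C_\epsilon.
\end{equation}
Moreover $\|S^*(I)\|_2^2\leq C_\epsilon|I|^{1+\epsilon}$. If $\sum_j\rho(2^j)<\infty$, then $V(I)\leq C|I|$.
\end{lemma}
\begin{proof}
Let $J$ lie to the right of $I$. Separating the first $g$ summands of $J$ gives
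$$|\cov(S(I),S(J))|\leq\|S(I)\|_2\big(\rho(g)\|S(J)\|_2+2g\big),$$
and \eqref{Add} follows. Let $h_k$ be the maximum of $2^k$ and $\sup_{|I|\leq2^k}V(I)$. The choice $g=\lceil2^{k/4}\rceil$ yields
$$h_{k+1}\leq2h_k\big(1+\rho(2^{k/4})+4\cdot2^{-k/4}\big).$$
Hence $h_k\leq C_\epsilon2^{(1+\epsilon)k}$, and $h_k\leq C2^k$ in the summable case. An initial segment of $I$ is a union of dyadic subintervals of distinct lengths, so $\|S^*(I)\|_2\leq\sum_{2^k\leq|I|}(2^{-k}|I|h_k)^{1/2}$. This gives the maximal bound.
\end{proof}

\begin{lemma}\label{Mom}
If $|\xi_j|\leq1$ for all $j$, then $\|S^*(I)\|_q\leq C_q\big(\|S(I)\|_2+|I|^{2/q}\big)$ for every $q\geq4$.
\end{lemma}
\begin{proof}
Put $G(I)=V(I)^{q/2}+|I|^2$. Cut $I$ at its midpoint, and at the first point where the variance of the initial segment reaches $V(I)/2$. We get at most three intervals $I_k$, of length at most $\lceil|I|/2\rceil$. By \eqref{Add},
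$$V(I_k)\leq(\tfrac12+\epsilon)V(I)+C_\epsilon,\qquad\sum_kV(I_k)\leq(1+\epsilon)V(I)+C_\epsilon.$$
Hence $\sum_kG(I_k)\leq\frac23G(I)$ once $|I|$ exceeds a constant. For shorter intervals the lemma is trivial.

Suppose that $\sigma(X)$ and $\sigma(Y)$ have maximal correlation at most $\varrho$. On functions of $Y$, the operator $f\mapsto\bbE[f|X]-\bbE[f]$ has norm at most $\varrho$ in $L^2$ and at most $2$ in $L^\infty$. The Riesz--Thorin theorem gives
$$\bbE[|X|^{q-1}|Y|]\leq\|X\|_q^{q-1}\big(\|Y\|_2+2\varrho^{2/q}\|Y\|_q\big).$$
We combine this with $|x+y|^q\leq|x|^q+|y|^q+C_q(|x|^{q-1}|y|+|x||y|^{q-1})$ and Young's inequality. If $\varrho$ is small in terms of $\epsilon$ and $q$, we obtain
$$\bbE|X+Y|^q\leq(1+\epsilon)\big(\bbE|X|^q+\bbE|Y|^q\big)+C_{q,\epsilon}\big(\|X\|_2^q+\|Y\|_2^q\big).$$
Delete a large fixed number of summands at each cut, which changes the sums by a bounded amount, and apply this inequality twice. Then
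$$\bbE|S(I)|^q\leq\tfrac54\sum_k\bbE|S(I_k)|^q+CG(I).$$
Since $\frac54\cdot\frac23<1$, induction on $|I|$ gives $\bbE|S(I)|^q\leq CG(I)$. Finally,
$$\|S^*(I)\|_q\leq\Big(\sum_k\|S^*(I_k)\|_q^q\Big)^{1/q}+\sum_k\|S(I_k)\|_q,$$
and a second induction gives $\|S^*(I)\|_q\leq CG(I)^{1/q}$.
\end{proof}

\subsection{Martingale approximation along the blocks}
Here we work under the assumptions of Theorem \ref{Gen}. We fix a large $m$ and omit it from the notation. Let $t_0=n_m$, let $t_k$ be the right endpoint of $I_k$, and put $\cF_k=\sigma(\xi_j:j\leq t_k)$ and $\bbE_k=\bbE[\,\cdot\,|\cF_k]$.

\begin{proposition}\label{Prop}
We have $V_n\asymp2^m$ for $t_0\leq n\leq t_N$. There are $(M_i)$, $(\tau_i)$ and $(v_i)$ as in Theorem \ref{Mart} such that:
\begin{enumerate}
\item $\sum_i\ve_i^2\leq C(K^4N\varrho^2+\Lambda)$;
\item $|V_n-V_{t_0}-aU_k|\leq CaK^2$ for all $1\leq k\leq N$ and $n\in I_k$;
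\item outside an event of probability at most $C(N\varrho^2+\Lambda)$, we have $|S_n-S_{t_0}-\sqrt aM_k|\leq C\sqrt aK^2$ for all such $k$ and $n$.
\end{enumerate}
\end{proposition}
\begin{proof}
Put $X_i=S(I_i)/\sqrt a$ for $1\leq i\leq N$ and $X_i=0$ for $i>N$. For $k\geq0$, the maximal correlation between $\cF_k$ and the blocks of index at least $k+2$ is at most $\varrho$. Also $\varrho=o(N^{-1/2})$ by \eqref{Series}.

\emph{Step 1: variances.} Let $Z_i$ be centered functions of the variables in $I_i$. Treating even and odd indices separately and bisecting repeatedly, we get
\begin{equation}\label{Orth}
\Big\|\sum_iZ_i\Big\|_2^2\leq2(1+\varrho)^{\log_2N}\sum_i\|Z_i\|_2^2\leq3\sum_i\|Z_i\|_2^2.
\end{equation}
Next, for any real numbers $\alpha_i$,
\begin{equation}\label{Whit}
\Big|\sum_{1\leq j\leq i-2}\alpha_i\bbE[X_jX_i]\Big|\leq C\varrho\sqrt N\log_2N\,\Big(\sum_i\alpha_i^2\Big)^{1/2}.
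\end{equation}
To see this, group the pairs according to the smallest dyadic interval $Q$ containing $j$ and $i-1$. Then $j$ lies in the left half of $Q$ and $i-1$ in the right half. By \eqref{Orth}, the group contributes at most $C\varrho|Q|^{1/2}(\sum_{i-1\in Q}\alpha_i^2)^{1/2}$. Now apply the Cauchy--Schwarz inequality to the intervals of each length.

By \eqref{Add}, the numbers $b_i=\bbE[X_i^2+2X_iX_{i+1}]$, $i\leq N$, tend to $1$ uniformly as $m\to\infty$. Hence \eqref{Whit} shows that the whole generation has variance $(1+o(1))2^m$. Using \eqref{Add} again, $V_{n_{m+1}}=(1+o(1))(V_{n_m}+2^m)$, and so $V_{n_m}\sim2^m$. Together with \eqref{Add} and \eqref{Orth}, this gives $V_n\asymp2^m$ throughout the generation.

\emph{Step 2: the time change.} Put $c_1=0$ and $c_i=2a^{-1/2}\bbE[S_{t_{i-2}}X_i]$ for $2\leq i\leq N$. By \eqref{Orth}, the covariance of $a^{-1/2}S_{t_0}$ and $\sum_{i\geq2}\alpha_iX_i$ is at most $C\varrho\sqrt N(\sum_i\alpha_i^2)^{1/2}$ in absolute value. With \eqref{Whit} and duality, this gives
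$$\sum_ic_i^2\leq CK^2N\varrho^2\leq CK^2.$$
For $n\in I_k$ we also have $|\cov(S_{t_{k-1}},S_n-S_{t_{k-1}})|\leq Ca$. Indeed, the block preceding $I_k$ contributes $O(a)$. All the earlier summands together contribute $O(a\sqrt N\max\{\varrho_m,\varrho_{m-1}\})$, which is $O(a)$ because $N_m\leq2N_{m-1}$. Expanding the variance, we find that
$$V_n-V_{t_0}=a\sum_{i\leq k}(b_i+c_i)+O(a),\qquad n\in I_k.$$
Let $v_i$ be the point of $[\frac12,2]$ nearest to $b_i+c_i$. Since $|b_i-1|\leq\frac14$, we have $|v_i-b_i|\leq|c_i|$ and $|v_i-b_i-c_i|\leq4c_i^2$. This proves (2).

\emph{Step 3: the martingale.} Let $\hat X_i$ be $X_i\bbI(|X_i|\leq K/8)$ minus its mean. Then $|\hat X_i|\leq K/4$ and $\sum_i\|X_i-\hat X_i\|_2^2\leq\Lambda$. Following Gordin's method \cite{Go}, set
$$g_i=\bbE_i[\hat X_{i+1}],\qquad r_i=\bbE_{i-1}[\hat X_{i+1}],\qquad D_i=\hat X_i+g_i-g_{i-1}-r_i.$$
The $D_i$ are martingale differences bounded by $K$. Put
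$$T_i=\hat X_i^2+2\hat X_i\hat X_{i+1},\qquad\tau_i=\bbE_i[T_{i+1}]-\bbE[T_{i+1}]-g_i^2,$$
so that $|\tau_i|\leq K^2$. Since $\bbE_{i-1}[D_i^2]=\bbE_{i-1}[T_i+g_i^2]-(g_{i-1}+r_i)^2$, we have
$$\bbE_{i-1}[D_i^2+\tau_i-\tau_{i-1}]=\bbE[T_i]+\big(\bbE_{i-1}[T_{i+1}]-\bbE[T_{i+1}]\big)-r_i(2g_{i-1}+r_i).$$
The last two terms have $L^2$ norm at most $K^2\varrho$. Moreover,
$$|\bbE[T_i]-v_i|\leq|c_i|+C\|X_i-\hat X_i\|_2+C\|X_{i+1}-\hat X_{i+1}\|_2.$$
This proves (1).

\emph{Step 4: the remainder.} We use a dyadic estimate in the spirit of \cite{MPU}. For a dyadic interval $Q=(u,w]$ let $R(Q)=\sum_{i\in Q}r_i$. Then $\bbE_u[R(Q)]=\bbE_u[\sum_{i\in Q}\hat X_{i+1}]$, which has $L^2$ norm at most $C\varrho|Q|^{1/2}$ by \eqref{Orth}. If $Q$ has left half $Q^-$ and right half $Q^+$, it follows that
$$\|R(Q)\|_2^2\leq\|R(Q^-)\|_2^2+\|R(Q^+)\|_2^2+C\varrho|Q|^{1/2}\|R(Q^-)\|_2.$$
By induction, $\|R(Q)\|_2\leq C\varrho|Q|^{1/2}(1+\log_2|Q|)$. Decomposing $(0,k]$ into dyadic intervals of distinct lengths, we obtain $\|\max_k|\sum_{i\leq k}r_i|\|_2\leq CK^2\varrho\sqrt N$. So this maximum exceeds $K^2$ with probability at most $CN\varrho^2$.

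With probability at least $1-\Lambda$, all the $\cX_i$ are at most $K/8$. On this event $|\sum_{i\leq k}(X_i-\hat X_i)|\leq\Lambda\leq1$ for every $k$. Since $\sum_{i\leq k}\hat X_i=M_k+g_0-g_k+\sum_{i\leq k}r_i$, (3) follows.
\end{proof}

\section{Proof of the coupling theorem}
In this section all constants are absolute, and $K$ is larger than a suitable absolute constant.

\subsection{Comparison of laws}
Call two probability measures $\mu,\mu'$ \emph{$(s,\gamma)$-close} if, for every event $A$,
$$\mu(A)\leq e^s(\mu'(A)+\gamma)\quad\text{and}\quad\mu'(A)\leq e^s(\mu(A)+\gamma).$$
This notion comes from differential privacy \cite{DP}. Both parameters add along a chain of comparisons. The inequalities extend from indicators to $[0,1]$-valued functions by integrating over level sets. Hence closeness is preserved when the same Markov kernel is applied to both measures. We write $\Phi$ for the standard normal distribution function.

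\begin{lemma}\label{Quant}
Let $0<s\leq\frac1{12}$. Suppose that the law $\mu$ of a pair $(\omega,Z)$, with $Z$ real, is $(s,\gamma)$-close to a product measure whose second factor is standard normal. Suppose also that the conditional distribution function $F_\omega$ of $Z$ given $\omega$ is continuous. Then $G=\Phi^{-1}(F_\omega(Z))$ is standard normal and independent of $\omega$, and
$$\bbP(|G-Z|>12s)\leq C\gamma/s.$$
\end{lemma}
\begin{proof}
Only the bound needs proof. Let $\mu'$ be the product of the law of $\omega$ and the standard normal law. Comparing first marginals shows that $\mu$ and $\mu'$ are $(2s,2\gamma)$-close. By symmetry it suffices to treat the event $Z\leq0$. Since $(\ln\Phi)'\geq\frac14$ on $(-\infty,1]$, the inequality $|G-Z|>12s$ then implies $|\ln F_\omega(Z)-\ln\Phi(Z)|>3s$. Define, with $\sup\emptyset=-\infty$,
$$x_\pm(\omega)=\sup\{x\leq0:\pm(\ln F_\omega(x)-\ln\Phi(x))>3s\},\qquad A_\pm=\{(\omega,x):x\leq x_\pm(\omega)\}.$$
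The event in question is contained in $A_+\cup A_-$. By continuity, $\mu'(A_+)\leq e^{-3s}\mu(A_+)$. Closeness now gives $\mu(A_+)\leq e^{-s}\mu(A_+)+C\gamma$, so $\mu(A_+)\leq C\gamma/s$. Likewise $\mu(A_-)\leq e^{-3s}\mu'(A_-)$, which gives $\mu(A_-)\leq\mu'(A_-)\leq C\gamma/s$.
\end{proof}

The next lemma is a version, with relative errors, of the smoothed Lindeberg method for martingales \cite{Bo}.

\begin{lemma}\label{Lind}
Let $0\leq u\leq w\leq N$, $\nu\geq K^{20}$, $w-u\leq K^3\nu$ and $K^{10}\nu^{-1/2}\leq s\leq1$. Let $\cN$ be standard normal and independent of $\cF_N$. On $\cF_u\otimes\mathcal B(\bbR)$, the laws of
$$(\omega,\,M_w+\sqrt\nu\,\cN)\qquad\text{and}\qquad(\omega,\,M_u+\sqrt{\nu+U_w-U_u}\,\cN)$$
are $(s,\gamma)$-close, where
$$\gamma=\frac{CK^7}{s\nu}\sum_{u<i\leq w}\ve_i^2+CNe^{-K^2/4}.$$
\end{lemma}
\begin{proof}
For measurable $f:\bbR\to[0,1]$ write $f_t(y)=\bbE[f(y+\sqrt t\cN)]$. We claim that for $t\geq K^4$, $|d|\leq K$ and $|h|\leq3K^2$,
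\begin{equation}\label{Taylor}
f_{t+h}(y+d)=f_t(y)+A_1d+A_2(d^2+h)+O\big(K^6t^{-3/2}f_t(y)+e^{-K^2/4}\big),
\end{equation}
where $A_1,A_2$ depend only on $f,t,y$, and $|A_2|\leq K^2f_t(y)/t$. At a point $y+\sqrt tz$ with $|z|\leq K$, the ratio of the two Gaussian densities involved is
$$\Big(1+\frac ht\Big)^{-1/2}\exp\Big(\frac{z^2}2-\frac{(z-d/\sqrt t)^2}{2(1+h/t)}\Big)=1+\frac{zd}{\sqrt t}+\frac{(z^2-1)(d^2+h)}{2t}+O(K^6t^{-3/2}).$$
The set $|z|>K$ has mass at most $e^{-K^2/4}$ under both densities. Integrating against $f$ proves \eqref{Taylor}.

Now let $A\in\cF_u\otimes\mathcal B(\bbR)$, and let $f$ be the indicator of its section at $\omega$. For $u\leq i\leq w$ set
$$\Psi_i=f_{\nu+U_w-U_i+\tau_i}(M_i),\qquad\psi=\max_i\bbE[\Psi_i].$$
All the variance parameters here are at least $\nu/2$. Apply \eqref{Taylor} with $d=D_i$ and $h=\tau_i-\tau_{i-1}-v_i$. The coefficients $A_1,A_2$ are $\cF_{i-1}$-measurable, so the linear term has mean zero. Since $\|\Psi_{i-1}\|_2\leq\sqrt\psi$, we get
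$$|\bbE[\Psi_i-\Psi_{i-1}]|\leq C\big(K^2\nu^{-1}\ve_i\sqrt\psi+K^6\nu^{-3/2}\psi+e^{-K^2/4}\big).$$
Let $p_1,p_2$ be the probabilities of $A$ under the two laws. They are obtained from $\bbE[\Psi_w]$ and $\bbE[\Psi_u]$ by deleting $\tau_w$ and $\tau_u$. By \eqref{Taylor} with $d=0$, each deletion costs at most $C(K^4\nu^{-1}\psi+e^{-K^2/4})$. Hence the diameter $\Delta$ of the set consisting of $p_1$, $p_2$ and all the $\bbE[\Psi_i]$ satisfies
$$\Delta\leq C\Big(K^9\nu^{-1/2}\psi+\Big(K^7\nu^{-1}\psi\sum_{u<i\leq w}\ve_i^2\Big)^{1/2}+Ne^{-K^2/4}\Big)\leq\frac{s\psi+\gamma}2.$$
As $\psi\leq\min\{p_1,p_2\}+\Delta$, it follows that $|p_1-p_2|\leq\Delta\leq s\min\{p_1,p_2\}+\gamma$.
\end{proof}

\subsection{Proof of Theorem \ref{Mart}}
Let $\ell$ be the power of two in $[K^{26},2K^{26})$. By Azuma's inequality, for any Brownian motion $W$,
\begin{equation}\label{Azuma}
|M_j-M_i|\leq K^2\sqrt{j-i},\qquad|W(U_j)-W(U_i)|\leq K^2\sqrt{j-i}\qquad(0\leq i<j\leq N)
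\end{equation}
outside an event of probability at most $CN^2e^{-K^2/2}$. Since $N\leq2^K$, an independent $W$ suffices when $N\leq\ell$. Assume from now on that $N>\ell$.

\emph{Step 1: noisy endpoints.} A \emph{node} is a dyadic interval $Q=(u,w]\subset(0,N]$ of length at least $\ell$. The nodes of length $\ell$ are the \emph{leaves}, and $(0,N]$ is the \emph{root}. There are at most $K$ levels. Put $\nu_Q=0$ for leaves and $\nu_Q=|Q|/K^3$ for the other nodes. If $Q$ has parent $\hat Q$ with right endpoint $\hat w$, put
$$\bar\nu_Q=\nu_{\hat Q}+U_{\hat w}-U_w\geq2\nu_Q.$$
Take independent standard normal variables $\eta_Q$, independent of $\cF_N$. At the root set $Y_Q=M_N+\sqrt{\nu_Q}\,\eta_Q$. At the other nodes set
\begin{equation}\label{Ydef}
Y_Q=M_w+\frac{\nu_Q}{\bar\nu_Q}(Y_{\hat Q}-M_w)+\sqrt{\nu_Q\Big(1-\frac{\nu_Q}{\bar\nu_Q}\Big)}\;\eta_Q.
\end{equation}
In particular $Y_Q=M_w$ at the leaves. Formula \eqref{Ydef} samples a Brownian bridge: if $Y_{\hat Q}-M_w$ were $N(0,\bar\nu_Q)$, then $Y_Q-M_w$ and $Y_{\hat Q}-Y_Q$ would be independent centered normal variables with variances $\nu_Q$ and $\bar\nu_Q-\nu_Q$.

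Set
$$\lambda_Q=\frac{U_w-U_u+\nu_Q}{U_w-U_u+\bar\nu_Q},\qquad b_Q^2=(1-\lambda_Q)(U_w-U_u+\nu_Q)\leq3|Q|,$$
with $\lambda_Q=0$ at the root. Define the \emph{innovation} $Z_Q$ by
\begin{equation}\label{Inn}
Y_Q=(1-\lambda_Q)M_u+\lambda_QY_{\hat Q}+b_QZ_Q.
\end{equation}
Order the nodes by their left endpoints, breaking ties by decreasing length. The nodes preceding $Q$ are its ancestors and the nodes contained in $(0,u]$. Since $M_u$ is either $0$ or the value of $Y$ at an earlier leaf, \eqref{Inn} recovers all the $Y_Q$ from the innovations.

\emph{Step 2: the innovations are nearly Gaussian.} Let $Q=(u,w]$ be a node other than a leaf. Let $Q=Q_0\subset Q_1\subset\dots\subset Q_k$ be its chain of ancestors up to the root, with right endpoints $w_0\leq\dots\leq w_k$, and put $s=K^{10}\nu_Q^{-1/2}$. Let $\mu_j$ be the law of $(\omega,Y_{Q_j},\dots,Y_{Q_k})$, with $\omega$ restricted to $\cF_{w_j}$. Let $\mu_j'$ be the law with the same marginal in $\omega$ under which
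$$Y_{Q_j}-M_{w_j}\sim N(0,\nu_{Q_j}),\qquad Y_{Q_{i+1}}-Y_{Q_i}\sim N(0,\bar\nu_{Q_i}-\nu_{Q_i})\quad(j\leq i<k),$$
and these variables are independent of each other and of $\omega$. Then $\mu_k=\mu_k'$.

The law $\mu_{j-1}$ is obtained from $\mu_j$ by restricting $\omega$ to $\cF_{w_{j-1}}$ and then applying the kernel \eqref{Ydef} for $Q_{j-1}$. Apply the same two operations to $\mu_j'$. After the restriction, Lemma \ref{Lind}, with $(w_{j-1},w_j,\nu_{Q_j})$ in place of $(u,w,\nu)$, shows that the law is close to the one in which $Y_{Q_j}-M_{w_{j-1}}$ is an independent $N(0,\bar\nu_{Q_{j-1}})$ variable. The kernel \eqref{Ydef} maps this last law exactly to $\mu'_{j-1}$.

Repeat this for $j=k,\dots,1$, and then use Lemma \ref{Lind} once more, with $(u,w_0,\nu_Q)$. There are at most $K$ comparisons, and the same $s$ is admissible in all of them. We conclude that the law of $(\omega,Y_{Q_0},\dots,Y_{Q_k})$, with $\omega$ restricted to $\cF_u$, is $(Ks,\Gamma_Q)$-close to a law under which $Y_Q-M_u$ is $N(0,U_w-U_u+\nu_Q)$ and the differences $Y_{Q_{i+1}}-Y_{Q_i}$ are as above, all independent of each other and of $\omega$. Here
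$$\Gamma_Q=C\sum_{P\supseteq Q}\Big(\frac{K^{10}}{s|P|}\sum_{i\in P}\ve_i^2+Ne^{-K^2/4}\Big),$$
where $P$ runs over nodes. Under the comparison law, \eqref{Inn} is a Gaussian regression formula. Thus $Z_Q$ is standard normal and independent of $(\omega,Y_{Q_1},\dots,Y_{Q_k})$ under that law.

\emph{Step 3: independent Gaussian variables.} Conditional quantile transforms are the basic device in \cite{KMT}, and were used under dependence in \cite{MR1}. For a node $Q$ other than a leaf, let $G_Q$ be the transform of $Z_Q$ in Lemma \ref{Quant}, conditionally on $\cF_u$ and the values of $Y$ at the ancestors of $Q$. The conditional law is continuous because of the term $\eta_Q$, and $Ks\leq K^{-1/2}\leq\frac1{12}$. For a leaf let $G_Q=\eta_Q$, which has not been used so far.

Let $\cG_Q$ be generated by $\cF_u$, the values of $Y$ at the ancestors of $Q$, and the variables $\eta_P$ with $P\subset(0,u]$. For every node $P$ preceding $Q$, both $Y_P$ and $G_P$ are $\cG_Q$-measurable. The $\eta_P$ with $P\subset(0,u]$ are independent of $\cF_N$ and of the values of $Y$ at $Q$ and its ancestors, taken jointly. Hence $G_Q$ is independent of $\cG_Q$. The $G_Q$ are therefore independent standard normal variables, and they are jointly independent of $\cF_0$.

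If $Q$ is not a leaf, then $s^2=K^{23}/|Q|$ and $12Ksb_Q\leq K^{13}$. By Lemma \ref{Quant},
$$\bbP\big(b_Q|Z_Q-G_Q|>K^{13}\big)\leq\frac{C\Gamma_Q}{Ks}\leq CK^{-14}\sum_{P\supseteq Q}\frac{|Q|}{|P|}\sum_{i\in P}\ve_i^2+CN^2e^{-K^2/4}.$$
We have $\sum_{Q\subseteq P}|Q|\leq K|P|$, and each $i$ lies in at most $K$ nodes. So these probabilities add up to at most
\begin{equation}\label{Bad}
CK^{-12}\sum_i\ve_i^2+CN^3e^{-K^2/4}.
\end{equation}

To treat the leaves, suppose that the bound on $M$ in \eqref{Azuma} holds and that $|\eta_Q|\leq K$ for all nodes. This fails with probability at most $CN^2e^{-K^2/2}$. The quantity $y_Q=|Y_Q-M_w|/\sqrt{|Q|}$ is at most $1$ at the root, and \eqref{Ydef} gives $y_Q\leq\frac12(\sqrt2y_{\hat Q}+K^2)+1$. Hence $y_Q\leq2K^2$ for every node. By \eqref{Inn}, $b_Q(|Z_Q|+|G_Q|)\leq CK^2\sqrt\ell$ at every leaf. Altogether, outside an event whose probability is bounded as in \eqref{Bad},
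\begin{equation}\label{Local}
b_Q|Z_Q-G_Q|\leq\delta:=CK^{15}\quad\text{for every node }Q.
\end{equation}

\emph{Step 4: the Brownian motion.} Solve \eqref{Inn} with $G_Q$ in place of $Z_Q$. That is, let
$$Y_Q'=(1-\lambda_Q)M_u'+\lambda_QY_{\hat Q}'+b_QG_Q,$$
where $M_0'=0$ and $M'_w=Y'_Q$ for the leaf $Q$ ending at $w$. If $M$ had independent $N(0,v_i)$ increments, with its natural filtration, then every comparison in Step 2 would be an equality, also for leaves. The innovations would then be independent standard normal variables, by the argument of Step 3. Consequently $(M'_w)_{w=0,\ell,\dots,N}$ has the law of a Brownian motion at the times $U_w$. Using independent Brownian bridges and an independent continuation, we extend it to a Brownian motion $W$, independent of $\cF_0$, with $W(U_w)=M_w'$.

It remains to bound the accumulated error on the event \eqref{Local}. Put $\Delta_Q=|Y_Q-Y'_Q|$. Let $A(w)$ be the maximum of $\Delta_Q$ over the nodes ending at $w$, let $A(0)=0$, and let $A^*=\max_wA(w)$. Then
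$$\Delta_Q\leq(1-\lambda_Q)A(u)+\lambda_Q\Delta_{\hat Q}+\delta.$$
If $Q$ is a right child, then $\bar\nu_Q=2|Q|/K^3$. Thus $1-\lambda_Q\leq4K^{-3}$, and
$$\Delta_Q\leq\Delta_{\hat Q}+4K^{-3}A^*+\delta.$$
For $0<w<N$, the largest node ending at $w$ is the left child of some node $(u,\hat w]$, and all the smaller ones are right children. Therefore
$$A(w)\leq\max\{A(u),A(\hat w)\}+K(4K^{-3}A^*+\delta).$$
For $w=N$ the same bound holds without the maximum. The points $u$ and $\hat w$ belong to a strictly coarser dyadic grid than $w$, so the recursion stops after at most $K$ steps. Hence $A^*\leq K^2(4K^{-3}A^*+\delta)$, and so $A^*\leq CK^{17}$. By \eqref{Azuma}, the oscillations inside the leaves add at most $CK^{15}$. Since $N\leq2^K$, the theorem follows from \eqref{Bad}. \qed

\section{Proofs of the almost sure invariance principles}

\subsection{Proof of Theorem \ref{Gen}}
In each generation $m\geq m_1$, with $m_1$ large, apply Theorem \ref{Mart} to the martingale of Proposition \ref{Prop}, using fresh auxiliary randomness. Denote the resulting Brownian motion by $W_m$ and the times by $U_{m,k}$. The process $W_m$ is independent of $(\xi_j)_{j\leq n_m}$ and the earlier auxiliary variables, which together determine the earlier $W_l$. Hence the $W_m$ are independent. Concatenating the processes $\sqrt{a_m}W_m(t/a_m)$, $0\leq t\leq a_mU_{m,N_m}$, gives a standard Brownian motion $W$. For $n\in I_{m,k}$ put
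$$T_n=\sum_{m_1\leq l<m}a_lU_{l,N_l}+a_mU_{m,k}.$$
The exceptional events in Theorem \ref{Mart} and Proposition \ref{Prop}(3) have total probability at most $C(e^{-K_m}+N_m\varrho_m^2+\Lambda_m)$, which is summable. By the Borel--Cantelli lemma, $S_n-W(T_n)=O(K_m^{18}\sum_{l\leq m}\sqrt{a_l})$ almost surely.

By Proposition \ref{Prop}(2), $|V_n-T_n|\leq h_m:=CK_m^2\sum_{l\leq m}a_l$. In generation $m$ the time $T_n$ takes $N_m$ values. Hence
$$\bbP\Big(\max_{n_m<n\leq n_{m+1}}|W(V_n)-W(T_n)|>K_m\sqrt{h_m}\Big)\leq CN_me^{-K_m^2/2}.$$
This is also summable, and $K_m\sqrt{h_m}\leq CK_m^2\sum_{l\leq m}\sqrt{a_l}$. \qed

\subsection{Proofs of Theorems \ref{App} and \ref{Stat}}
In case (i), choose $\gamma'$ with $\max\{\gamma_0,\frac1{1+2\beta}\}<\gamma'<\min\{\gamma,1\}$, and let $a_m=2^{\lceil\gamma'm\rceil}$. By Lemma \ref{Var}, $|I_{m,i}|\geq ca_m$. Hence $N_m\varrho_m^2\leq C2^{m(1-\gamma'(1+2\beta))}$, which is summable.

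In case (ii), choose $\theta'$ with $\max\{\theta,0\}<\theta'<r-\frac12$, and let $N_m=2^{[2\theta'\log_2m]}$. Since $|I_{m,i}|\geq\sqrt{a_m}$, we have $N_m\varrho_m^2\leq Cm^{2\theta'-2r}$, which is summable.

In both cases take $K_m=N_m^\epsilon$ with a small $\epsilon>0$. The bound in Theorem \ref{Gen} is then $O(N_m^{18\epsilon}\sqrt{a_m})$, which is within the claimed error. It remains to show that $\sum_m\Lambda_m<\infty$.

Under (a), the $\cX_{m,i}$ are bounded in every $L^q$. So $\Lambda_m\leq C_qN_m^{1-\epsilon(q-2)}$, which is summable for large $q$.

Under (b), put $n=n_{m+1}$ and $b=n^{1/p+\epsilon}$. Step 1 of the proof of Proposition \ref{Prop} uses only the first series in \eqref{Series}, so $V_n\asymp2^m$. It follows that $c2^{m/2}\leq n\leq C2^{m/(2\delta)}$. Hence $bn^\epsilon\leq\sqrt{a_m}$ for large $m$, if $\epsilon$ is small enough. Write $\xi_j=\xi_j'+\xi_j''$, where $\xi'_j$ is $\xi_j\bbI(|\xi_j|\leq b)$ minus its mean. Define $\cX'_{m,i}$ and $\cX''_{m,i}$ from these two sequences, using the original blocks. Since $\|\xi_j''\|_2^2\leq Cb^{2-p}$, Lemma \ref{Var}, after rescaling, gives
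$$a_m\sum_i\|\cX''_{m,i}\|_2^2\leq Cn^{1+\epsilon}b^{2-p}\leq Cb^2\leq Ca_mn^{-2\epsilon}.$$
In particular, the sum of the $\xi'_j$ over a block has $L^2$ norm $O(\sqrt{a_m})$. Lemma \ref{Mom}, applied to $\xi_j'/(2b)$, now gives $\|\cX'_{m,i}\|_q\leq C_q$ for all $q\geq\max\{4,2/\epsilon\}$. For $x,y\geq0$ we have $(x+y)^2\bbI(x+y>t)\leq4x^2\bbI(x>t/2)+4y^2$. Thus
$$\Lambda_m\leq C_qN_m^{1-\epsilon(q-2)}+C2^{-\epsilon m},$$
which is summable for large $q$. This proves Theorem \ref{App}.

In Theorem \ref{Stat}, $V_n/n$ is slowly varying \cite{Ib}. After rescaling, \eqref{Stand} holds, and so does (b) for every $\delta\in(1/p,1/2)$. Taking $\delta$ close to $1/2$ completes the proof. \qed

\subsection{Proof of Corollary \ref{Exp}}
After rescaling we may assume \eqref{Stand}. Let $A$ be large, let $K_m=Am$, and let $a_m$ be the smallest power of two which is at least $Am$. By Lemma \ref{Var}, $N_m\varrho_m^2\leq C2^me^{-cAm}$. If $\phi(k_0)<\frac12$, then $\|\cX_{m,i}\|_p\leq Cp$ for all $p>2$. The $\cX_{m,i}$ therefore have uniform exponential tails, and $\Lambda_m\leq C2^me^{-cAm}$. In the stationary case $V_n/n$ has a positive limit \cite[Chapter 8]{Br}. The blocks then have length $O(m)$, so $\cX_{m,i}=O(\sqrt m)$ and $\Lambda_m=0$ for large $m$. In both cases Theorem \ref{Gen} gives the error $O(m^{18}m^{3/2})$, and $m\asymp\ln V_n$. \qed

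\section{Optimality: proof of Theorem \ref{Opt}}
As in many counterexamples for $\rho$-mixing sequences \cite{Br}, we superpose independent processes living on different scales. We use the Cs\'aki--Fischer theorem \cite[Theorem 6.1]{Br}: if the $\sigma$-algebras $\mathcal A_j\vee\mathcal B_j$ are independent, then the maximal correlation of $\bigvee_j\mathcal A_j$ and $\bigvee_j\mathcal B_j$ is the supremum of those of the pairs $(\mathcal A_j,\mathcal B_j)$.

\subsection{The construction}
For $0<\eta<\frac1{30}$ put $\kappa=(2-9\eta)/(1-12\eta)>2$. Choose $\eta$ so small that $2\alpha(1+\kappa\beta)<1$ in case (i), and $2\theta>\kappa r-1$ in case (ii). Fix an integer $d\geq1/\eta$ and a large integer $q$. Let $h_j=2^{q^j}$ in case (i) and $h_j=(j!)^q$ in case (ii), and put $\ell_j=(d+1)h_j$. Define $z_j>0$, $\epsilon_j$, $\pi_j$ and $R_j$ by
$$\epsilon_j=e^{-(1-12\eta)z_j^2}=\tfrac17\bar\rho(5\ell_j),\qquad\pi_j=e^{-(3/2-10\eta)z_j^2},\qquad R_j=\big\lceil j^{-1}e^{(2-9\eta)z_j^2}\big\rceil.$$
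In case (i), $z_j^2\asymp\ln h_j$ and $R_j\asymp j^{-1}h_j^{\kappa\beta}$. In case (ii), $z_j^2\asymp\ln j$ and $R_j=j^{\kappa r-1+o(1)}$. We use only scales $j\geq j_0$, with $j_0$ large. If $q$ is large enough, then
\begin{equation}\label{Par1}
z_j^2h_{j-1}\leq j^{-4}h_j,\qquad(R_j+1)\ell_j\leq\ell_{j+1},\qquad\sum_{j\geq j_0}j^{-2}\leq\eta,\qquad\max_{n\leq11R_j\ell_j}x_n=o(\sqrt{h_j}),
\end{equation}
and
\begin{equation}\label{Par2}
\sum_jR_je^{-(2-9\eta)z_j^2}=\infty,\qquad\sum_jR_je^{-(2-4\eta)z_j^2}<\infty.
\end{equation}

Let $\psi_j(k)$ equal $h_j^{-1/2}$ for $1\leq k\leq h_j$, equal $-d^{-1}h_j^{-1/2}$ for $h_j<k\leq\ell_j$, and vanish elsewhere. Then $\sum_k\psi_j(k)=0$ and $\sum_k\psi_j(k)^2\leq1+\eta$.

At scale $j$, mark each integer with probability $1/\ell_j$. Call a marked integer a \emph{start} if there is no other mark within distance $2\ell_j$. Give each integer $u$ an amplitude $\zeta_{j,u}$, equal to each of $\pm z_j$ with probability $\pi_j/2$ and to $0$ otherwise. All marks and amplitudes, at all scales, are independent. Set
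$$H_k^{(j)}=\sum_{u\text{ a start at scale }j}\zeta_{j,u}\psi_j(k-u),\qquad H_k=\sum_{j\geq j_0}H_k^{(j)}.$$
By \eqref{Par1}, $|H_k^{(j)}|\leq j^{-2}$ and $|H_k|\leq\eta$. Given all the marks and amplitudes, let $(\xi_k)_{k\in\mathbb Z}$ be independent signs with means $H_k$. This sequence is strictly stationary and centered.

At most two translates of $\psi_j$ contribute to the sum of $H^{(j)}$ over an interval $I$, since complete translates sum to zero. Hence
\begin{equation}\label{Drift}
\Big|\sum_{k\in I}H^{(j)}_k\Big|\leq2z_j\min\big\{\sqrt{h_j},\,|I|/\sqrt{h_j}\big\},
\end{equation}
and this sum vanishes with probability at least $1-2\pi_j$. Since $\pi_jz_j^2\to0$ and $(h_j)$ is lacunary, $\|\sum_{k=1}^nH_k\|_2=o(\sqrt n)$. Therefore $V_n/n\to\sigma^2=1-\bbE[H_0^2]\in(0,1]$.

\subsection{The mixing rate}
By stationarity it suffices to consider the past $(\xi_k)_{k\leq0}$. For an integer $k$, let $j(k)$ be the least $j\geq j_0$ with $|k|\leq3\ell_j$. Put $p_j(k)=j^{-2}$ for $j\neq j(k)$, and choose $p_{j(k)}(k)\geq1-\eta$ so that $\sum_jp_j(k)=1$. Given the marks and amplitudes, let $\xi_k^{(j)}$ be independent signs with means $H_k^{(j)}/p_j(k)$. Let $J_k$ be independent of each other and of everything else, with $\bbP(J_k=j)=p_j(k)$. Then $(\xi_k^{(J_k)})_k$ has the law of $(\xi_k)_k$, and the processes $\xi^{(j)}$ are independent.

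Fix $j$, and let $\mu$ be the law of $\xi^{(j)}$. Let $\mu_0$ be its law when the amplitudes of the starts in $[-2\ell_j,2\ell_j]$ are set to zero. There are at most two such starts, so $\mu\geq(1-\pi_j)^2\mu_0\geq\mu_0/2$. Under $\mu_0$, the coordinates $k\leq0$ involve only marks and amplitudes at negative integers, and the coordinates $k\geq1$ involve only those at positive integers. These two halves are therefore independent under $\mu_0$.

We estimate $\chi^2=\int(d\mu/d\mu_0-1)^2d\mu_0$ by the usual second moment computation for mixtures \cite{IS}. For $|u|\leq2\ell_j$, \eqref{Par1} gives
$$\sum_k\frac{\psi_j(k-u)^2}{p_j(k)^2}\leq\frac{1+\eta}{(1-\eta)^2}+\frac{7\ell_{j-1}j^4}{h_j}\leq1+4\eta.$$
Suppose that $u$ is a start, and let $\zeta,\zeta'$ be independent copies of its amplitude. The density of the signs in $(u,u+\ell_j]$ with respect to the uniform law has second moment
$$\bbE\prod_k\Big(1+\zeta\zeta'\frac{\psi_j(k-u)^2}{p_j(k)^2}\Big)\leq1+\pi_j^2e^{(1+4\eta)z_j^2}=1+\epsilon_j^2.$$
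Condition on all the marks and on the amplitudes outside $[-2\ell_j,2\ell_j]$. Joint convexity of the $\chi^2$ divergence then yields $\chi^2\leq(1+\epsilon_j^2)^2-1\leq3\epsilon_j^2$.

Let $f$ and $g$ be square integrable functions of the coordinates $k\leq0$ and $k\geq1$, respectively. Centering them under $\mu_0$ and using the Cauchy--Schwarz inequality, we obtain
$$|\cov_\mu(f,g)|\leq(\chi+\chi^2)\sqrt{\var_{\mu_0}(f)\var_{\mu_0}(g)}\leq7\epsilon_j\sqrt{\var_\mu(f)\var_\mu(g)},$$
where the last step uses $\var_{\mu_0}\leq2\var_\mu$. Moreover, $(\xi_k^{(j)})_{k\leq0}$ and $(\xi_k^{(j)})_{k\geq5\ell_j}$ are independent. The Cs\'aki--Fischer theorem, applied to the processes $\xi^{(j)}$ and the sequence $(J_k)$, gives
$$\rho(k)\leq\sup\{7\epsilon_j:5\ell_j>k\}\leq\bar\rho(k),\qquad k\geq1.$$

\subsection{Increments which a Brownian motion cannot match}
Put $u_{j,i}=10i\ell_j$, and consider the windows $B_{j,i}=(u_{j,i},u_{j,i}+h_j]$, $1\leq i\leq R_j$. By \eqref{Par1} they are disjoint for distinct pairs $(j,i)$. Let $E_{j,i}$ be the event that $[u_{j,i},u_{j,i}+\eta h_j]$ contains a start at scale $j$ with amplitude $z_j$. These events are independent, and $\bbP(E_{j,i})\geq c\pi_j$. On $E_{j,i}$, the sum of $H^{(j)}$ over $B_{j,i}$ is at least $(1-\eta)z_j\sqrt{h_j}$. By \eqref{Par1} and \eqref{Drift}, the other scales contribute $o(\sqrt{h_j})$, uniformly.

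Given the marks and amplitudes, the variables $\xi_k-H_k$ are independent, centered and bounded by $2$, with variances in $[1-\eta^2,1]$. Also $z_j\to\infty$ and $z_j=o(\sqrt{h_j})$. Kolmogorov's lower exponential bound \cite[Theorem 5.2.2]{St} states that, in this range, a deviation of $x$ standard deviations has probability at least $e^{-(1+o(1))x^2/2}$. Thus, for large $j$, the event
$$\sum_{k\in B_{j,i}}(\xi_k-H_k)\geq z_j\sqrt{h_j}$$
has conditional probability at least $e^{-(1/2+\eta)z_j^2}$. These events are conditionally independent. The series $\sum_{j,i}\bbI(E_{j,i})e^{-(1/2+\eta)z_j^2}$ diverges almost surely, since its terms are independent and bounded and, by \eqref{Par2}, their means have infinite sum. The second Borel--Cantelli lemma, applied conditionally, shows that almost surely
\begin{equation}\label{Large}
\max_{i\leq R_j}S(B_{j,i})\geq(2-2\eta)z_j\sqrt{h_j}\quad\text{for infinitely many }j.
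\end{equation}

Suppose now that $S_n-W(t_n)=O(x_n)$ almost surely, and put $G_{j,i}=W(t_{u_{j,i}+h_j})-W(t_{u_{j,i}})$. By \eqref{Par1},
\begin{equation}\label{Match}
\max_{i\leq R_j}|S(B_{j,i})-G_{j,i}|=o(\sqrt{h_j})\quad\text{almost surely.}
\end{equation}
For each $j$, take the index $i$ which maximizes $\var(G_{j,i})$. Stationarity, Ibragimov's CLT and \eqref{Match} show that $G_{j,i}/\sqrt{h_j}$ converges in law to $N(0,\sigma^2)$. Hence $\max_i\var(G_{j,i})\leq(1+o(1))h_j$. For large $j$ this gives
$$\bbP\Big(\max_{i\leq R_j}G_{j,i}\geq\big((2-2\eta)z_j-1\big)\sqrt{h_j}\Big)\leq R_je^{-(2-4\eta)z_j^2}.$$
By \eqref{Par2}, almost surely only finitely many of these events occur. This contradicts \eqref{Large} and \eqref{Match}. \qed

\begin{thebibliography}{99}
\bibitem{BLW} I. Berkes, W. Liu and W.B. Wu, {\em Koml\'os--Major--Tusn\'ady approximation under dependence}, Ann. Probab. 42 (2014), 794--817.
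\bibitem{Bo} E. Bolthausen, {\em Exact convergence rates in some martingale central limit theorems}, Ann. Probab. 10 (1982), 672--688.
\bibitem{Br} R.C. Bradley, {\em Introduction to Strong Mixing Conditions}, Volumes 1--3, Kendrick Press, 2007.
\bibitem{DDM} J. Dedecker, P. Doukhan and F. Merlev\`ede, {\em Rates of convergence in the strong invariance principle under projective criteria}, Electron. J. Probab. 17 (2012), no. 16.
\bibitem{DP} C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov and M. Naor, {\em Our data, ourselves: privacy via distributed noise generation}, EUROCRYPT 2006, 486--503.
\bibitem{Go} M.I. Gordin, {\em The central limit theorem for stationary processes}, Soviet Math. Dokl. 10 (1969), 1174--1176.
\bibitem{H2} Y. Hafouta, {\em An almost sure invariance principle for some classes of non-stationary mixing sequences}, arXiv:2005.02915.
\bibitem{H1} Y. Hafouta, {\em On the functional CLT for slowly mixing triangular arrays}, arXiv:2111.05807.
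\bibitem{Ib} I.A. Ibragimov, {\em A note on the central limit theorem for dependent random variables}, Theory Probab. Appl. 20 (1975), 135--141.
\bibitem{IS} Yu.I. Ingster and I.A. Suslina, {\em Nonparametric Goodness-of-Fit Testing Under Gaussian Models}, Springer, 2003.
\bibitem{KMT} J. Koml\'os, P. Major and G. Tusn\'ady, {\em An approximation of partial sums of independent RV's, and the sample DF, I and II}, Z. Wahrsch. Verw. Gebiete 32 (1975), 111--131, and 34 (1976), 33--58.
\bibitem{Ma} P. Major, {\em The approximation of partial sums of independent RV's}, Z. Wahrsch. Verw. Gebiete 35 (1976), 213--220.
\bibitem{MPU} F. Merlev\`ede, M. Peligrad and S. Utev, {\em Functional CLT for martingale-like nonstationary dependent structures}, Bernoulli 25 (2019), 3203--3233.
\bibitem{Book} F. Merlev\`ede, M. Peligrad and S. Utev, {\em Functional Gaussian Approximation for Dependent Structures}, Oxford University Press, 2019.
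\bibitem{MR1} F. Merlev\`ede and E. Rio, {\em Strong approximation of partial sums under dependence conditions with application to dynamical systems}, Stochastic Process. Appl. 122 (2012), 386--417.
\bibitem{M
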